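# Distribution-free Multivariate Reinsurance: A Minimax Mean-CVaR Framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer with $p$ dependent lines uses $T$ observations to choose a treaty for each line. Its cost is the Conditional Value-at-Risk (CVaR) at level $\alpha$ of the retained loss plus expected value reinsurance premiums, with positive loadings below $\alpha/(1-\alpha)$. We study the largest relative excess cost, or regret, over all joint loss distributions with finite mean. For independent observations the quota-share problem is solved exactly: a closed-form treaty that ignores the data is minimax for every $T$. In contrast, the best of all monotone line-by-line treaties can be learned with regret at most $40\sqrt{p/((1-\alpha)T)}$ once $T\ge 9p/(1-\alpha)$. For $p\ge2$, $\alpha\ge3/4$ and a common loading $\theta\le1$, the minimax regret is
$$\min\Big\{\theta,\sqrt{\theta p/((1-\alpha)T)}\Big\}$$
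up to a constant factor for each fixed $\theta$, and up to a polylogarithmic factor uniformly in $\theta$. The latter bound uses a linear program, which is also uniformly consistent for stationary data with any prescribed strong mixing rate.

**Keywords:** Multiple optimal reinsurance, Quota-share reinsurance, Mean-CVaR, Nonparametric model, Minimax regret, Sample complexity

## 1. Introduction

When several lines of business are reinsured separately, the best treaty for one line depends on its relation to all the others. Excess-of-loss treaties are optimal under suitable positive dependence (Cai and Wei, 2012) and against the least favourable dependence (Cheung et al., 2014). Guerra and de Moura (2021) derive optimality conditions under general dependence. Shyamalkumar and Wang (2026) solve the CVaR problem in which every indemnity may depend on all the losses. These results take the joint distribution, or at least its marginals, as known.

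Following the empirical approach of Tan and Weng (2014), Sun, Weng and Zhang (2017) replace that knowledge by data. They restrict attention to quota-share treaties and prove consistency of two nonparametric mean-CVaR models at each fixed distribution satisfying moment, density and mixing conditions. Rates for related problems appear in Lelong et al. (2024) and Mulumudi et al. (2026). Such guarantees depend on features of the unknown distribution. They therefore leave a basic question open: how many observations does an insurer need to buy nearly optimal reinsurance, whatever the tails and the dependence may be?

We answer this question for expected value premiums, with loadings below $\alpha/(1-\alpha)$. Performance is measured by expected cost relative to the best cost under the true distribution. For independent observations there are three results.

First, data cannot improve the worst-case performance of quota-share reinsurance. Theorem 5.1 gives the minimax cession rates and the minimax regret in closed form. Neither depends on $T$.

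Second, the larger, infinite-dimensional problem can be learned. A recursive rule competes with every monotone line-by-line treaty at the rate $\sqrt{p/((1-\alpha)T)}$, with an absolute constant, once $T\ge9p/(1-\alpha)$ (Theorem 6.1). For $\alpha\ge3/4$ and loadings at most $\theta\le1$, a linear program gains a factor $\sqrt\theta$ in the leading term at a polylogarithmic cost (Theorem 6.2).

Third, for $p\ge2$ and a common loading in this range, these rates are optimal in the sense stated in the abstract (Corollary 6.1). For fixed $\alpha$ and a fixed common loading, the quota-share treaty of Theorem 5.1 is asymptotically minimax among *all* rules as $p/T\to\infty$, including the constant (Theorem 6.3).

The closest earlier results concern other decision problems. Relative guarantees for the newsvendor go back to Levi et al. (2007). Besbes and Mouchtaki (2023), whose criterion we adopt, solve that problem exactly, and Besbes and Rieger (2026) study a risk-averse version. Our single-line problem reduces to the classical newsvendor, but the multivariate problem behaves differently (Remark 6.1). Polynomial sample bounds with relative error are known for finite-dimensional two-stage programs with bounded cost inflation (Charikar et al., 2005; Shmoys and Swamy, 2006), including CVaR objectives (So et al., 2009). We know of no earlier distribution-free relative guarantee for reinsurance of dependent lines.

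Several tools are borrowed. The recursion is online gradient descent (Zinkevich, 2003) with the averaging argument of Cesa-Bianchi et al. (2004); Soma and Yoshida (2020) apply stochastic gradients to CVaR. The covering argument adapts Maurey's random approximation method (Pisier, 1981). Unobserved catastrophes are used as in Bahadur and Savage (1956). The tendency of minimax regret to produce fractional decisions is familiar from Manski (2007).

Sections 2 and 3 set up the problem, and Section 4 defines the two nonparametric models. Section 5 solves the quota-share problem. Section 6 contains the upper and lower bounds, Section 7 gives numerical values, and Section 8 concludes. Appendix A contains two technical lemmas, and Appendix B proves the lemmas of Section 6.

## 2. Multiple Reinsurance

Let $X=(X_1,\dots,X_p)$ be the loss vector and $S=\sum_iX_i$. Its distribution $F$ belongs to the set $\mathcal P$ of all laws on $[0,\infty)^p$ with $0<\mathbb E[S]<\infty$. Write $\overline F_i(s)=\mathbb P(X_i>s)$.

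A *treaty* is a vector $r=(r_1,\dots,r_p)$ of retention functions
$$r_i(x)=\int_0^xw_i(s)\,ds,\qquad 0\le w_i\le1 .$$
Equivalently, the retained and ceded losses both start from zero and are nondecreasing. We call $w_i(s)$ the retained share of layer $s$. The total retained loss is $L(r,x)=\sum_ir_i(x_i)$. A *quota-share treaty* has $r_i(x)=(1-c_i)x$ with $c_i\in[0,1]$.

The reinsurer charges $(1+\theta_i)\mathbb E[X_i-r_i(X_i)]$ for line $i$. Fix $\alpha\in(0,1)$ and put
$$k=\frac1{1-\alpha},\qquad \lambda_i=1+\theta_i,\qquad \Lambda=\max_i\lambda_i .$$
Throughout the paper we assume $1<\lambda_i<k$. At a price $\lambda_i\ge k$, ceding line $i$ would never reduce the cost defined below.

## 3. Theoretical Mean-CVaR Reinsurance Model

The cost of a treaty and the best attainable cost are
$$J(r)=\mathrm{CVaR}_\alpha(L(r,X))+\sum_{i=1}^p\lambda_i\mathbb E[X_i-r_i(X_i)],\qquad V=\inf_rJ(r).$$
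Both depend on $F$, and $J$ is convex.

This is the penalized form of the mean-CVaR problem, whereas Sun et al. (2017) impose an equality constraint on expected profit. Subtracting $\gamma\ge0$ times the expected profit from $J$ replaces each $\theta_i$ by $(1+\gamma)\theta_i$ and adds a constant. A weight on profit can therefore be absorbed into the loadings.

We use the standard representations (see Rockafellar and Uryasev, 2002; Föllmer and Schied, 2016). For integrable $Y\ge0$,
$$\mathrm{CVaR}_\alpha(Y)=\min_{q\ge0}\{q+k\mathbb E(Y-q)^+\}=\max\{\mathbb E[ZY]:0\le Z\le k,\ \mathbb EZ=1\},\tag{3.1}$$
and the minimum is attained at $\mathrm{VaR}_\alpha(Y)$. Define
$$\ell(r,q;x)=q+k(L(r,x)-q)^++\sum_i\lambda_i(x_i-r_i(x_i)),\qquad Q(r,q)=\mathbb E\,\ell(r,q;X).$$
Then $J(r)=\min_{q\ge0}Q(r,q)$ and $q\le Q(r,q)$. Let
$$\mathcal H=\{(r,q):q\ge0,\ r_i(\infty)\le q\text{ for all }i\}.$$

**Lemma 3.1.** *(a) Replacing every $r_i$ by $\min(r_i,q)$ does not increase $\ell(r,q;x)$. Hence $V=\inf_{\mathcal H}Q$.*

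*(b) For every $r$ and $i$, we have $J(r)\le kV$ and $\int_0^\infty\min(1,\lambda_i\overline F_i(s))\,ds\le V$.*

**Proof.** (a) Let $d=\sum_i(r_i(x_i)-q)^+$. If $d=0$, nothing changes at $x$. If $d>0$, the new retained total is still at least $q$. The second term of $\ell$ then falls by $kd$, while the third rises by at most $\Lambda d$.

(b) By (3.1), $\mathbb ES\le J(r)\le k\mathbb ES$ for every $r$, which gives the first claim. Dropping the other lines and using the quantile formula for CVaR gives
$$J(r)\ge\int_0^\infty\big[w_i\min(1,k\overline F_i)+(1-w_i)\lambda_i\overline F_i\big]ds\ge\int_0^\infty\min(1,\lambda_i\overline F_i)\,ds.\qquad\square$$

A *rule* $\hat r$ assigns a treaty measurably to a sample $X_t=(X_{1,t},\dots,X_{p,t})$, $t=1,\dots,T$. Its *regret* and the *minimax regret* are
$$\mathrm{Reg}(\hat r,F)=\frac{\mathbb E[J(\hat r)]}{V}-1,\qquad \mathcal R_T=\inf_{\hat r}\sup_{F\in\mathcal P}\mathrm{Reg}(\hat r,F).$$
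Here $J$ is evaluated under the true distribution and the expectation is over the sample. Except in Theorem 6.2(b), the observations are independent with law $F$. The dependence among the lines is always arbitrary.

Define $\mathcal R_T^{QS}$ in the same way, with both the output of the rule and the infimum defining $V$ restricted to quota-share treaties.

## 4. Nonparametric Mean-CVaR Reinsurance Models

### 4.1. Linear Programming Model

Let $(\tilde r,\tilde q)$ be any measurable choice of a minimizer of
$$Q_T(r,q)=\frac1T\sum_{t=1}^T\ell(r,q;X_t),\qquad(r,q)\in\mathcal H.\tag{4.1}$$
The objective depends on $r$ only through $y_{i,t}=r_i(X_{i,t})$. These values are subject to
$$0\le y_{i,t}\le\min(X_{i,t},q),\qquad 0\le y_{i,t}-y_{i,t'}\le X_{i,t}-X_{i,t'}\quad\text{if }X_{i,t'}\le X_{i,t}.$$
Conversely, such values extend to a feasible treaty by linear interpolation from the origin, kept constant above the largest observation. With one slack variable for each positive part, (4.1) is a feasible linear program with a nonnegative objective, so it has a solution. It is a multivariate version of the model of Tan and Weng (2014).

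### 4.2. Recursive Model

Let $n=\lfloor T/2\rfloor$, $\varepsilon=\sqrt{kp/n}$ and $\eta=\varepsilon/k$. The observations $X_{n+1},\dots,X_{2n}$ form a pilot sample, with empirical survival functions $\widehat G_i$. Set
$$M=\frac1p\sum_{i=1}^p\int_0^\infty\min(1,\lambda_i\widehat G_i(s))\,ds .$$
Start from full cession, $w^1_i\equiv0$, and $q_1=0$. Write $r^t$ for the treaty with shares $w^t$, and $\Pi$ for projection onto $[0,1]$. For $t=1,\dots,n$, put
$$\begin{aligned}
z_t&=k\,\mathbf 1\{L(r^t,X_t)>q_t\},\\
w_i^{t+1}(s)&=\Pi\big(w_i^t(s)+\eta(\lambda_i-z_t)\mathbf 1\{X_{i,t}>s\}\big),\\
q_{t+1}&=\big(q_t+\eta M(z_t-1)\big)^+ .
\end{aligned}\tag{4.2}$$
The output is $\bar r=n^{-1}\sum_{t=1}^nr^t$. The retained share of a layer rises when the layer is hit in an ordinary period and falls when it is hit in a tail period. The resulting treaty is proportional on each of finitely many layers.

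## 5. Minimax Quota-share Reinsurance

Define
$$\kappa=1-\frac1\Lambda,\qquad A_i=\frac{\lambda_i(k-\lambda_i)}{k-\lambda_i+\kappa\lambda_i^2},\qquad A=\max_iA_i,$$
$$c_i^*=\min(1,A/\lambda_i),\qquad e^*=\kappa A.$$
Let $r^*$ be the quota-share treaty with cession rates $c^*$. For a common loading $\theta=\lambda-1$, these formulas become
$$c_i^*=\frac{k-\lambda}{k-\lambda+\lambda\theta},\qquad e^*=\theta c_i^*.\tag{5.1}$$

**Theorem 5.1.** *(a) For every $F\in\mathcal P$, $J(r^*)\le(1+e^*)V$.*

*(b) For every sample size $T$, $\mathcal R_T^{QS}=e^*$, and $r^*$ attains this value.*

*(c) If the loadings are equal, $r^*$ is the only treaty with property (a).*

**Proof.** We have $A_i<\lambda_i$, hence $A<\Lambda$, and
$$\Big(1-\frac{A_i}{\lambda_i}\Big)\frac{k-\lambda_i}{\lambda_i}=\kappa A_i.\tag{5.2}$$

(a) Let $Z$ attain the maximum in (3.1) for $L(r^*,X)$. Then
$$J(r^*)=\sum_i\mathbb E[X_iW_i],\qquad W_i=(1-c_i^*)Z+c_i^*\lambda_i .$$
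Since $1+e^*=A+(1-A/\Lambda)$, the variable
$$Z'=\frac{A+(1-A/\Lambda)Z}{1+e^*}$$
is a convex combination of $1$ and $Z$. It is admissible in (3.1), so every treaty satisfies
$$J(r)\ge\sum_i\mathbb E[X_i\min(Z',\lambda_i)].$$
The inequalities $c_i^*\lambda_i\le A$ and $c_i^*\ge A/\Lambda$ give $W_i\le(1+e^*)Z'$. From $Z\le k$, $c_i^*\ge A_i/\lambda_i$ and (5.2),
$$W_i\le\lambda_i+(1-c_i^*)(k-\lambda_i)\le(1+e^*)\lambda_i .$$
These two bounds prove (a).

(b) Part (a) gives $\mathcal R_T^{QS}\le e^*$. For the converse, choose $j$ with $A_j=A$ and $m$ with $\lambda_m=\Lambda$. Let $\mathbf e_i$ denote the unit vectors. Under $F_0$, let $X=\mathbf e_m$ with probability $1/\Lambda$ and $X=\mathbf e_j$ otherwise.

Full retention costs $1$ under $F_0$, and a quota-share treaty $c$ costs at least $1+\kappa\lambda_jc_j$. For $j\ne m$ this follows by taking $Z=\Lambda\mathbf 1\{X=\mathbf e_m\}$ in (3.1), and for $j=m$ it is immediate. Fix a quota-share rule and let $\bar c$ be its expected cession rate for line $j$ under $F_0$. Its regret at $F_0$ is at least $\kappa\lambda_j\bar c$.

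For $0<\delta\le1/k$, let $F_\delta$ give the value $\delta^{-2}\mathbf e_j$ with probability $\delta$ and otherwise draw from $F_0$. Full cession costs at most $\Lambda+\lambda_j/\delta$. The treaty $c$ costs at least
$$\delta^{-1}\big[\lambda_j+(1-c_j)(k-\lambda_j)\big].$$
Since $F_\delta^{\otimes T}\ge(1-\delta)^TF_0^{\otimes T}$, letting $\delta\to0$ shows that the worst regret is at least
$$\max\Big\{\kappa\lambda_j\bar c,\ (1-\bar c)\frac{k-\lambda_j}{\lambda_j}\Big\}.$$
The first term increases in $\bar c$ and the second decreases. By (5.2), both equal $e^*$ at $\bar c=A_j/\lambda_j$.

(c) Fix a treaty, a line $j$ and $x>0$, and put $c=1-r_j(x)/x$. If $X=x\mathbf e_j$ surely, the regret is $\theta c$. If $X=x\mathbf e_j$ with probability $1/k$ and $X=0$ otherwise, the regret is at least $(1-c)(k-\lambda)/\lambda$. Both are at most $e^*$ only if $c=c_j^*$. $\square$

**Remark 5.1.** If all observations equal $\mathbf e_j$, minimizing the empirical cost over quota-share treaties gives $c_j=0$. By the argument in (b), that rule has worst regret at least $k/\lambda_j-1$ for every $T$. There is no conflict with consistency at a fixed distribution, because the unfavourable distribution depends on $T$.

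## 6. Convergence Properties of Nonparametric Models

### 6.1. Assumptions and Preliminaries

The following conditions are used only where stated. Neither restricts $F$.

**(C1)** $\alpha\ge3/4$ and $\theta:=\max_i\theta_i\le1$.

**(C2)** $p\ge2$ and all lines have the same loading $\theta=\lambda-1$.

The letter $C$ denotes absolute constants, and $\tau=\log(16Tp)$. We write $Ph=\int h\,dF$ and $P_Th=T^{-1}\sum_th(X_t)$. Let $\mathcal G$ be the class of sums $f(x)=\sum_if_i(x_i)$ of continuous nondecreasing functions $f_i:[0,\infty)\to[0,1]$. Put $\phi_+(y)=(y-1)^+$ and $\phi_-(y)=(1-y)^+$.

The pilot scale $M$ may be far below $V$, since much of the expected loss may come from events absent from the sample. The first lemma shows that it is nevertheless an adequate scale for a nearly optimal treaty.

**Lemma 6.1.** *We have $\mathbb EM\le V$. For every treaty $r^0$ there is a pair $(r,q)\in\mathcal H$, depending on the data only through the pilot sample, such that*
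$$q\le2pM,\qquad\mathbb E[Q(r,q)]\le(1+4\varepsilon^2)J(r^0).$$

**Lemma 6.2.** *Suppose $n\ge4kp$. For every sample and every $(r,q)\in\mathcal H$ with $q\le2pM$,*
$$\frac1n\sum_{t=1}^n\ell(r^t,q_t;X_t)\le\frac{1+2\varepsilon}n\sum_{t=1}^n\ell(r,q;X_t)+9\varepsilon q+2\varepsilon M .$$

**Lemma 6.3.** *There is an absolute constant $C$ such that the following holds with $\gamma=Cp\tau^5/T$. For every $F$, with probability at least $1-1/T$,*
$$\Big|\sqrt{P\phi(f)}-\sqrt{P_T\phi(f)}\Big|\le\sqrt\gamma\qquad\text{for all }f\in\mathcal G,\ \phi\in\{\phi_+,\phi_-\}.$$

The proofs are in Appendix B.

### 6.2. Convergence Results

**Theorem 6.1.** *If $T\ge9kp$, the recursive model satisfies*
$$\sup_{F\in\mathcal P}\mathrm{Reg}(\bar r,F)\le40\sqrt{\frac{p}{(1-\alpha)T}} .$$

**Proof.** We have $n\ge4kp$, so $\varepsilon\le1/2$. Also $T\le2n+1\le9n/4$, so $\varepsilon\le\frac32\sqrt{kp/T}$.

Fix $r^0$ and take $(r,q)$ from Lemma 6.1. For $t\le n$, the observation $X_t$ is independent of the pilot sample and of $(r^t,q_t)$. Convexity of $J$, Lemma 6.2 and $q\le Q(r,q)$ therefore give
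$$\begin{aligned}
\mathbb EJ(\bar r)&\le\frac1n\sum_{t=1}^n\mathbb EQ(r^t,q_t)\le(1+11\varepsilon)\mathbb EQ(r,q)+2\varepsilon\mathbb EM\\
&\le(1+11\varepsilon)(1+4\varepsilon^2)J(r^0)+2\varepsilon V .
\end{aligned}$$
Taking the infimum over $r^0$ bounds the regret by $13\varepsilon+4\varepsilon^2+44\varepsilon^3\le26\varepsilon$. $\square$

**Theorem 6.2.** *(a) Under (C1), the linear programming model satisfies*
$$\sup_{F\in\mathcal P}\mathrm{Reg}(\tilde r,F)\le C\big(\sqrt{\theta\Delta}+\Delta\big),\qquad\Delta=\frac{p\log^5(16Tp)}{(1-\alpha)T}.$$

*(b) Let $a(j)\to0$ be any nonnegative sequence, and fix $p$, $\alpha$ and the loadings. Then $\mathrm{Reg}(\tilde r,F)\to0$ as $T\to\infty$, uniformly over all strictly stationary processes with marginal $F\in\mathcal P$ and strong mixing coefficients at most $a(j)$, $j\ge1$.*

**Proof.** For $(r,q)\in\mathcal H$ with $q>0$, put $f_i=r_i/q$. Then $f\in\mathcal G$ and
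$$\ell(r,q;x)-\sum_i\lambda_ix_i=q\,g_f(x),\qquad g_f=(k-1)\phi_+(f)+\phi_-(f)-\sum_i\theta_if_i .$$
If $q=0$, then $r=0$, the left side vanishes, and the corresponding term below is omitted. Let $\tilde f$ correspond to $(\tilde r,\tilde q)$. Optimality in (4.1) gives, for every $(r,q)\in\mathcal H$,
$$Q(\tilde r,\tilde q)\le Q(r,q)+\tilde q\,|(P-P_T)g_{\tilde f}|+q\,|(P-P_T)g_f|.\tag{6.1}$$

(a) Suppose that $\mu g_f\le0$, where $\mu$ is either $P$ or $P_T$. Then $(k-1)(\mu f-1)\le\theta\mu f$. By (C1), $\mu f\le2$, and hence
$$(k-1)\mu\phi_+(f)+\mu\phi_-(f)\le2\theta.\tag{6.2}$$
On the event $E$ of Lemma 6.3,
$$|(P-P_T)\phi_\pm(f)|\le2\sqrt{\gamma\,\mu\phi_\pm(f)}+\gamma.\tag{6.3}$$
The last sum in $g_f$ equals $\theta f^\circ$, where $f^\circ\in\mathcal G$ and $f^\circ\le f$. Moreover, $f^\circ=1+\phi_+(f^\circ)-\phi_-(f^\circ)$ and $\mu\phi_\pm(f^\circ)\le2$. Applying (6.3) to $f$ and $f^\circ$, and using (6.2), we obtain on $E$
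$$|(P-P_T)g_f|\le D:=C\big(\sqrt{\theta k\gamma}+k\gamma\big).\tag{6.4}$$

Fix $(r,q)\in\mathcal H$ with $Q(r,q)\le Q(0,0)$. Then $Pg_f\le0$, and optimality gives $P_Tg_{\tilde f}\le0$. Thus (6.4) applies to both terms in (6.1). Also
$$\mathbb E\tilde q\le\mathbb EQ_T(\tilde r,\tilde q)\le\mathbb EQ_T(r,q)=Q(r,q).$$
Using $J\le kV$ outside $E$, we conclude that
$$\mathbb EJ(\tilde r)\le(1+2D)Q(r,q)+kV/T .$$
The infimum of $Q$ over the pairs considered is $V$, which proves (a).

(b) Fix an integer $N\ge1$. Using the marginal quantiles, divide each coordinate half-line into at most $2N$ intervals, each of which is a singleton or has probability at most $1/N$. Let $\xi=\sum_B|P_T(B)-P(B)|$, summed over the resulting product cells. The variance of $P_T(B)$ is at most
$$v_T=\frac1T\Big(1+2\sum_{j=1}^{T-1}a(j)\Big),$$
which tends to zero. Hence $\mathbb E\xi\le(2N)^p\sqrt{v_T}$.

Replace each $f_i$ by its infimum or its supremum on each interval, obtaining $f^-$ and $f^+$. Monotonicity gives $P(f^+-f^-)\le p/N$. The function $g_f$ is $k$-Lipschitz in each $f_i$, and $|g_f-1|\le kp$. Consequently,
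$$|(P-P_T)g_f|\le kp\xi+k(P+P_T)(f^+-f^-)\le\Gamma:=2kp(\xi+1/N).$$
If $\Gamma\le1/2$, then (6.1) and $q\le Q(r,q)$, applied to both pairs, give
$$J(\tilde r)\le\frac{1+\Gamma}{1-\Gamma}V\le(1+4\Gamma)V .$$
Otherwise $J(\tilde r)\le kV\le2k\Gamma V$. Therefore
$$\mathrm{Reg}(\tilde r,F)\le4k\,\mathbb E\Gamma\le8k^2p\big((2N)^p\sqrt{v_T}+1/N\big).$$
Let $T\to\infty$ and then $N\to\infty$. $\square$

### 6.3. Optimality of the Rates

**Theorem 6.3.** *Assume (C2).*

*(a) If $u:=\sqrt{\dfrac{\theta(T+k)}{(k-\lambda)(p-1)}}<1$, then*
$$\frac{(1-u)^2}{1+\lambda u}\,e^*\le\mathcal R_T\le e^* .$$

*(b) If $k\ge2\lambda$, $T\ge1$ and $\vartheta=\min(\theta,1)$, then*
$$\mathcal R_T\ge\frac1{192}\min\Big\{\vartheta,\sqrt{\frac{\vartheta p}{(1-\alpha)T}}\Big\}.$$

**Proof.** Let $0\le\delta\le1/k<b\le1$. Under $F_{b,\delta}$, all lines have a unit loss with probability $\delta$. One uniformly chosen line has a unit loss with probability $b-\delta$, and otherwise there is no loss. Put $x=\delta(p-1)$, and for a treaty $r$ put $w=p^{-1}\sum_ir_i(1)$.

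In (3.1), take $Z$ equal to $k$, $(1-k\delta)/(b-\delta)$ and $0$ on the three events. This gives
$$J(r)\ge w(1+kx)+(1-w)\lambda(b+x).\tag{6.5}$$
Full retention and full cession give
$$V\le\min\{1+kx,\ \lambda(b+x)\}.\tag{6.6}$$

(a) The upper bound is Theorem 5.1(a). Consider a rule with worst regret $e$, and let $\bar w$ be its expected value of $w$ under $F_{1,0}$. By (6.5) and (6.6), $e\ge\theta(1-\bar w)$.

Put $x_0=\theta/(k-\lambda)$ and $\delta=u/(T+k)$. Then $\delta\le1/k$, $x=x_0/u$, and $F_{1,\delta}^{\otimes T}\ge(1-u)F_{1,0}^{\otimes T}$. Applying (6.5) and (6.6) at $F_{1,\delta}$ yields
$$e\ge(1-u)\bar w\,\frac{(k-\lambda)x-\theta}{\lambda(1+x)}=\bar w\,\frac{\theta(1-u)^2}{\lambda(u+x_0)} .$$
Adding the resulting bounds on $1-\bar w$ and $\bar w$ gives
$$1\le\frac e\theta\Big(1+\frac{\lambda(u+x_0)}{(1-u)^2}\Big)\le\frac e\theta\cdot\frac{(1+\lambda x_0)(1+\lambda u)}{(1-u)^2}.$$
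By (5.1), $e^*=\theta/(1+\lambda x_0)$, and (a) follows.

(b) Set
$$\beta=\min(\theta,\tfrac13),\qquad b=\frac{1+\beta}\lambda,\qquad h=\min\Big\{\frac12,\frac18\sqrt{\frac{kp}{\beta T}}\Big\},$$
$$\delta_0=\frac\beta{(k-\lambda)(p-1)},\qquad\delta_\pm=(1\pm h)\delta_0,\qquad F_\pm=F_{b,\delta_\pm}.$$
Since $k\ge2\lambda$, we have $b\ge2/k$, $\delta_\pm(p-1)\le1/k$ and $\delta_0\le4\beta/(kp)$. Under $F_\pm$, the first cost in (6.6) minus the second is $\pm h\beta$, and $V\le2$. Thus every rule satisfies
$$\mathrm{Reg}(\hat r,F_+)+\mathrm{Reg}(\hat r,F_-)\ge\frac{h\beta}2\big(\mathbb E_+w+\mathbb E_-(1-w)\big)\ge\frac{h\beta}2(1-d),$$
where $d$ is the total variation distance between the two sample laws.

Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence gives
$$\mathrm{KL}(F_-^{\otimes T}\|F_+^{\otimes T})\le T(2h\delta_0)^2\Big(\frac1{\delta_+}+\frac1{b-\delta_+}\Big)\le8Th^2\delta_0\le\frac12 .$$
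Pinsker's inequality yields $d\le1/2$. One of the two regrets is therefore at least $h\beta/8$. The claim follows from $\beta\ge\vartheta/3$. $\square$

**Corollary 6.1.** *Assume (C1) and (C2), and let*
$$m_T=\min\Big\{\theta,\sqrt{\frac{\theta p}{(1-\alpha)T}}\Big\}.$$
*For every $T\ge1$,*
$$\frac{m_T}{192}\le\mathcal R_T\le C\,m_T\min\big\{\theta^{-1/2},\ \log^{5/2}(16Tp)\big\}.$$

**Proof.** Condition (C1) implies $k\ge2\lambda$, so Theorem 6.3(b) gives the lower bound. Theorem 5.1(a) gives $\mathcal R_T\le e^*\le\theta\le1$. Together with Theorem 6.1, this yields, for all $T$,
$$\mathcal R_T\le40\min\{\theta,\sqrt{kp/T}\}\le40\,\theta^{-1/2}m_T .$$
Using Theorem 6.2(a) when $\Delta\le\theta$, and $r^*$ otherwise, gives $\mathcal R_T\le C\min\{\theta,\sqrt{\theta\Delta}\}\le C\tau^{5/2}m_T$. $\square$

**Remark 6.1.** For $p=1$, the treaty $\min(x,d)$ costs at most
$$\mathbb EX+\mathbb E(d-X)^++\theta\,\mathbb E(X-d)^+ .$$
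The minimum over $d$ is $\int_0^\infty\min(1,\lambda\overline F_1)\,ds$, which equals $V$ by Lemma 3.1(b). This is a newsvendor problem, so the results of Besbes and Mouchtaki (2023) give a regret bound that does not involve $\alpha$. The factor $1/(1-\alpha)$ in the required sample size first appears with two lines. It is the cost of learning how often losses occur together.

## 7. Numerical Examples

Table 1 evaluates (5.1) and the bound in Remark 5.1. The entries hold for every $p$ and $T$.

| $\alpha$ | $\theta$ | Cession $c_i^*$ | Minimax quota-share regret $e^*$ | Lower bound on the worst regret of empirical quota-share optimization |
|---|---|---|---|---|
| 0.95 | 0.1 | 0.994 | 0.099 | 17.18 |
| 0.95 | 1.0 | 0.900 | 0.900 | 9.00 |
| 0.90 | 1.0 | 0.800 | 0.800 | 4.00 |

Table 1: Quota-share reinsurance with a common loading.

At small loadings the minimax treaty cedes almost everything. With $\alpha=0.9$ and unequal loadings $(0.2,0.8,1)$, we obtain $A=1.6$, $c^*=(1,8/9,4/5)$ and $e^*=0.8$.

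To illustrate Theorem 6.3(a), take $\alpha=0.995$, $\theta=0.1$, $p=20$ and $T=50$. Then $u\approx0.081$ and $\mathcal R_T\ge0.77e^*$. With fifty observations, no rule improves the worst regret of the data-free quota-share treaty by more than 23 percent.

## 8. Concluding Remarks

A quota-share treaty must retain the same fraction of an unobserved catastrophe as of an ordinary loss, and so data cannot improve its worst-case guarantee. A general treaty can cap each retention at no cost in the objective. This makes the full problem learnable with only a finite mean. Under (C1) and (C2), reducing the regret to a sufficiently small fraction $\epsilon$ of the loading takes of the order of $p/((1-\alpha)\theta\epsilon^2)$ independent observations, up to logarithmic factors.

The constants in the upper bounds have not been optimized. We have not determined whether the last factor in Corollary 6.1 can be removed as $\theta\to0$. Sharp rates for serially dependent samples, exact profit constraints and other premium principles also remain open.

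## Appendix A: Technical Lemmas

The first lemma is a form of the online gradient descent bound. In part (a), the additive error is proportional to the comparison share $y$. This permits integration over infinitely many layers.

**Lemma A.1.** *Let $\eta>0$ and $y_1=0$.*

*(a) If $a_t,b_t\in[0,k]$ and $y_{t+1}=\Pi(y_t+\eta(a_t-b_t))$, then for every $y\in[0,1]$,*
$$\sum_{t=1}^n[y_tb_t+(1-y_t)a_t]\le(1+2k\eta)\sum_{t=1}^n[yb_t+(1-y)a_t]+y\Big(k+\frac1{2\eta}\Big).$$

*(b) If $n\ge k$, $z_t\in\{0,k\}$ and $y_{t+1}=(y_t+\eta(z_t-1))^+$, then for every $y\ge0$,*
$$\sum_{t=1}^n(1-z_t)(y_t-y)\le y^2/\eta+2k\eta n .$$

**Proof.** (a) Put $g_t=b_t-a_t$. The projection inequality gives
$$\eta g_t(y_{t+1}-y)\le(y_t-y_{t+1})(y_{t+1}-y)\le\tfrac12\big[(y_t-y)^2-(y_{t+1}-y)^2\big].$$
Hence $\sum_tg_t(y_t-y)\le y/(2\eta)+kW$, where $W=\sum_t|y_{t+1}-y_t|$.

The total upward movement is at most $\eta\sum_ta_t$, and the total downward movement is at most $\eta\sum_tb_t$. Their difference is $y_{n+1}\in[0,1]$. Therefore
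$$W\le2\eta\sum_ta_t\qquad\text{and}\qquad W\le1+2\eta\sum_tb_t .$$
Combining these with weights $1-y$ and $y$ proves (a).

(b) Put $g_t=1-z_t$. Summing $(y_{t+1}-y)^2\le(y_t-\eta g_t-y)^2$ gives
$$\sum_tg_t(y_t-y)\le\frac{y^2-(y_{n+1}-y)^2}{2\eta}+\frac\eta2\sum_tg_t^2 .$$
We have $g_t^2\le1+kz_t$ and $\eta\sum_tz_t\le y_{n+1}+\eta n$. The last term is thus at most $k\eta n+ky_{n+1}/2$. Apply $kd/2\le d^2/(2\eta)+k^2\eta/8$ with $d=y_{n+1}-y$ and with $d=y$. The resulting bound is $y^2/\eta+k\eta n+k^2\eta/4$, and $n\ge k$ completes the proof. $\square$

**Lemma A.2.** *Fix points $x^1,\dots,x^{2T}\in[0,\infty)^p$ and $b>0$. There is a finite set $\mathcal N_b\subset[0,\infty)^{2T}$ with*
$$\log|\mathcal N_b|\le\frac{50p\tau^3}{\max(b,b^2)}$$
*such that every $f\in\mathcal G$ has some $v\in\mathcal N_b$ with $\max_j|\sqrt{f(x^j)}-v_j|\le b$.*

**Proof.** Let $a=b/(5\tau)$ and $s_m=a^2m^2$ for $m\ge0$. For $y\in[s_m,s_{m+1})$ and $u\in[0,1)$, define
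$$\rho(y,u)=\begin{cases}s_{m+1},&u<(y-s_m)/(s_{m+1}-s_m),\\ s_m,&\text{otherwise.}\end{cases}$$
This is nondecreasing in $y$. For uniform $U$, the variable $\rho(y,U)$ has mean $y$ and differs from $y$ by at most $a^2+2a\sqrt y$. Its variance is $(y-s_m)(s_{m+1}-y)\le3a^2y$. Indeed, it is at most $a^2y$ for $m=0$ and at most $a^4(2m+1)^2/4$ for $m\ge1$.

Take independent uniform $U_i$ and set $f^\sharp(x)=\sum_i\rho(f_i(x_i),U_i)$. By Bernstein's inequality, a sum of independent centred variables, bounded by $B$ and with total variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2\tau}+2B\tau/3$ in absolute value with probability at most $2e^{-\tau}$. Thus, with probability at least $3/4$,
$$|f^\sharp-f|\le4a\tau\sqrt f+a^2\tau\qquad\text{at all }2T\text{ points.}$$
Where $\sqrt f\ge a$, divide by $\sqrt f$. Elsewhere, use $|\sqrt{f^\sharp}-\sqrt f|\le\sqrt{|f^\sharp-f|}$. In both cases $|\sqrt{f^\sharp}-\sqrt f|\le5a\tau=b$.

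Let $s_{N_i}$ be the largest value of the $i$th rounded summand on the points. Then $a^2\mathbb EN_i^2\le1$. Since $N_i$ is an integer, $\mathbb EN_i\le1/\max(a,a^2)$. By Markov's inequality, with probability at least $1/2$,
$$\sum_iN_i\le N:=\frac{2p}{\max(a,a^2)} .$$
Some realization therefore satisfies both bounds.

For $1\le m\le N_i$, record the pair consisting of $i$ and the smallest $i$th coordinate, among the points, at which the summand reaches $s_m$. The multiset of these pairs determines $f^\sharp$ on the points. It has at most $N$ elements, drawn from at most $2Tp$ possibilities. So there are at most $(2Tp+1)^N$ such vectors $\sqrt{f^\sharp}$, and $N\tau\le50p\tau^3/\max(b,b^2)$. $\square$

## Appendix B: Proofs of Lemmas 6.1, 6.2 and 6.3

**Proof of Lemma 6.1.** Jensen's inequality and Lemma 3.1(b) give $\mathbb EM\le V$.

Cap $r^0$ at $q^0=\mathrm{VaR}_\alpha(L(r^0,X))\le J(r^0)$. By Lemma 3.1(a), its cost does not increase. Next, cede all layers $(i,s)$ for which $\widehat G_i(s)<\overline F_i(s)/2$. Call the result $r'$, with shares $w'$. This second change does not increase the CVaR term. By Chebyshev's inequality,
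$$\lambda_i\overline F_i(s)\,\mathbb P\big(\widehat G_i(s)<\overline F_i(s)/2\big)\le4k/n .$$
The shares of the capped treaty have total integral at most $pq^0$. Hence
$$\mathbb EJ(r')\le J(r^0)+4kpq^0/n\le(1+4\varepsilon^2)J(r^0).$$
The definition of $r'$ also gives
$$B:=\sum_i\int_0^\infty w_i'\min(1,\lambda_i\overline F_i)\,ds\le2pM .$$

It remains to find $(r,q)\in\mathcal H$ with $q\le B$ and $Q(r,q)\le J(r')$. If $\mathrm{CVaR}_\alpha(L(r',X))\le B$, take $q=\mathrm{VaR}_\alpha(L(r',X))$ and cap $r'$ at $q$. Otherwise take
$$w_i=w_i'\mathbf 1\{\lambda_i\overline F_i>1\},\qquad q=\sum_ir_i(\infty)\le B .$$
Then $L(r,X)\le q$, and
$$Q(r,q)=B+\sum_i\lambda_i\mathbb E[X_i-r_i'(X_i)]<J(r').\qquad\square$$

**Proof of Lemma 6.2.** Define
$$B_t(r)=z_tL(r,X_t)+\sum_i\lambda_i\big(X_{i,t}-r_i(X_{i,t})\big).$$
Then $B_t(r)+q(1-z_t)\le\ell(r,q;X_t)$, with equality for $(r^t,q_t)$.

For each layer $(i,s)$, apply Lemma A.1(a) with
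$$a_t=\lambda_i\mathbf 1\{X_{i,t}>s\},\qquad b_t=z_t\mathbf 1\{X_{i,t}>s\},\qquad y=w_i(s).$$
Integrate over $s$ and sum over $i$. Since $\sum_i\int w_i\le pq$ and $k\eta=\varepsilon\le1/2$,
$$\sum_tB_t(r^t)\le(1+2\varepsilon)\sum_tB_t(r)+pq/\eta .$$

If $M>0$, apply Lemma A.1(b) with $y_t=q_t/M$ and $y=(1+2\varepsilon)q/M$. Using $q\le2pM$, we get
$$\sum_tq_t(1-z_t)\le(1+2\varepsilon)\sum_tq(1-z_t)+8pq/\eta+2\varepsilon nM .$$
If $M=0$, this holds trivially because $q=q_t=0$. Add the last two displays, divide by $n$, and use $p/(\eta n)=\varepsilon$. $\square$

**Proof of Lemma 6.3.** Fix $\phi\in\{\phi_+,\phi_-\}$.

*Step 1: Approximation from below.* Fix points $x^1,\dots,x^{2T}$. For $f\in\mathcal G$, write $h_j=\phi(f(x^j))$ and $H=\sum_jh_j$. Let $b_m=2^{-m}\sqrt p$ and $\omega_m=\max(b_m,b_m^2)\le p$. Let $m_*$ be the first index with $b_{m_*}\le1/(T\sqrt p)$, so that $m_*\le2\tau$.

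For $m\ge1$, choose an approximant $v^m\in\mathcal N_{b_m}$ from Lemma A.2, and put $v^0=0$. Define
$$h^m_j=\min\{\phi(y^2):y\ge0,\ |y-v_j^m|\le b_m\}.$$
Then $h^0=0$ and $0\le h_j^m\le h_j$. The minimizing $y$ lies within $2b_m$ of $\sqrt{f(x^j)}$.

For $\phi_-$, this gives $h_j-h_j^m\le4b_m$. For $\phi_+$ and $h_j>0$, it gives $h_j-h_j^m\le4b_m\sqrt{1+h_j}$. When $h_j\le1$, multiply the relevant bound by $h_j-h_j^m\le h_j$. When $h_j>1$, square it. In all cases,
$$(h_j-h_j^m)^2\le32\,\omega_mh_j,\qquad h_j-h_j^m\le4b_m\sqrt p .$$
Since $\omega_{m-1}\le4\omega_m$, it follows that
$$\|h^m-h^{m-1}\|_2^2\le128\,\omega_mH,\qquad\|h-h^{m_*}\|_1\le8.\tag{B.1}$$

*Step 2: Random signs.* Let $\sigma_t$ be independent symmetric signs. For $d\in\mathbb R^{2T}$, put $Y(d)=\sum_{t=1}^T\sigma_t(d_t-d_{T+t})$. Hoeffding's inequality gives
$$\mathbb P\big(|Y(d)|>2\|d\|_2\sqrt y\big)\le2e^{-y}.$$
As $f$ varies, $h^m-h^{m-1}$ takes at most $\exp(100p\tau^3/\omega_m)$ values. Use $y=102p\tau^3/\omega_m$ and a union bound over these values and over $1\le m\le m_*$. The exceptional probability is at most $4\tau e^{-2\tau}\le1/(8T)$. Outside the exceptional event, (B.1) gives, simultaneously for all $f$,
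$$|Y(h)|\le C\tau^{5/2}\sqrt{pH}+8\le\sqrt{DH}+D,\qquad D=C'p\tau^5,\tag{B.2}$$
where $C'\ge1$ is absolute.

*Step 3: Symmetrization.* Let $P_T'$ be the empirical measure of an independent second sample. Independently exchanging the $t$th observations of the two samples, each with probability $1/2$, preserves their joint law. By (B.2), with probability at least $1-1/(8T)$, every $h=\phi(f)$ satisfies
$$T|P_Th-P'_Th|\le\sqrt{DH}+D,\qquad H=T(P_Th+P_T'h).$$
If $H\ge D$, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{x+y}$. If $H<D$, use $|\sqrt x-\sqrt y|\le\sqrt{x+y}$. Either way,
$$\big|\sqrt{P_Th}-\sqrt{P_T'h}\big|\le2\sqrt{D/T}.\tag{B.3}$$

Set $\gamma=16D/T$. For fixed $h$, the bound $0\le h\le p$ gives $\mathrm{Var}(P_T'h)\le p\,Ph/T$, and hence
$$\mathbb E\big(\sqrt{P_T'h}-\sqrt{Ph}\big)^2\le p/T .$$
Thus $|\sqrt{P_T'h}-\sqrt{Ph}|\le\sqrt\gamma/2$ with probability at least $1/2$. Whenever the first sample violates the conclusion of the lemma, (B.3) therefore fails with conditional probability at least $1/2$. The probability of a violation is at most $1/(4T)$ for each of the two functions $\phi$. All these events are measurable because $\mathcal G$ is separable in the uniform norm. $\square$

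## References

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Besbes, O., Mouchtaki, O., 2023. How big should your data really be? Data-driven newsvendor: learning one sample at a time. *Management Science* 69, 5848–5865.

Besbes, O., Rieger, A., 2026. Beyond expected profit: how risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

Cai, J., Wei, W., 2012. Optimal reinsurance with positively dependent risks. *Insurance: Mathematics and Economics* 50, 57–63.

Cesa-Bianchi, N., Conconi, A., Gentile, C., 2004. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory* 50, 2050–2057.

Charikar, M., Chekuri, C., Pál, M., 2005. Sampling bounds for stochastic optimization. *Proceedings of APPROX–RANDOM*, 257–269.

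Cheung, K.C., Sung, K.C.J., Yam, S.C.P., 2014. Risk-minimizing reinsurance protection for multivariate risks. *Journal of Risk and Insurance* 81, 219–236.

Föllmer, H., Schied, A., 2016. *Stochastic Finance: An Introduction in Discrete Time*, 4th ed. De Gruyter.

Guerra, M., de Moura, A.B., 2021. Reinsurance of multiple risks with generic dependence structures. *Insurance: Mathematics and Economics* 101, 547–571.

Lelong, J., Maume-Deschamps, V., Thevenot, W., 2024. Sample average approximation for portfolio optimization under CVaR constraint in an (re)insurance context. arXiv:2410.10239.

Levi, R., Roundy, R.O., Shmoys, D.B., 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* 32, 821–839.

Manski, C.F., 2007. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics* 139, 105–115.

Mulumudi, D.K., Manupriya, P., Aminian, G., Raj, A., 2026. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053.

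Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Shmoys, D.B., Swamy, C., 2006. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM* 53, 978–1012.

Shyamalkumar, N.D., Wang, T., 2026. On a class of optimal reinsurance problems. arXiv:2603.00813.

So, A.M.-C., Zhang, J., Ye, Y., 2009. Stochastic combinatorial optimization with controllable risk aversion level. *Mathematics of Operations Research* 34, 522–537.

Soma, T., Yoshida, Y., 2020. Statistical learning with conditional value at risk. arXiv:2002.05826.

Sun, H., Weng, C., Zhang, Y., 2017. Optimal multivariate quota-share reinsurance: a nonparametric mean-CVaR framework. *Insurance: Mathematics and Economics* 72, 197–214.

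Tan, K.S., Weng, C., 2014. Empirical approach for optimal reinsurance design. *North American Actuarial Journal* 18, 315–342.

Zinkevich, M., 2003. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 928–936.
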